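# Precision Recall curves without data splitting: strong consistency and the exact order of the worst-case bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision Recall (PR) curves assess a generative model through classifiers that separate real from generated samples. Sykes, Simon and Rabin (2024) proved that their kNN estimator of the curve converges in mean, one slope at a time, if the classifier is fitted and evaluated on separate data. We remove this assumption. For all distributions on $\mathbb R^d$, both the kNN and the Coverage curves converge almost surely, simultaneously at all finite slopes, with or without a split. We then determine what dropping the split costs. For $n\ge Ck\log^2(ek)$, the worst-case downward bias of kNN at slope $\lambda$ is $\min\{1,\lambda,\sqrt{\lambda\tau_d/k}\}$ up to absolute constants, where $\tau_d$ is the kissing number. Finally, no estimator is universally consistent at the infinite slope.

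## 1 Introduction

This paper is about estimating, from samples, how close a generated distribution $Q$ is to a real distribution $P$. Sajjadi et al. (2018) describe this closeness by a curve that separates fidelity from diversity, and Simon et al. (2019) identify each of its points with a weighted Bayes risk. On that basis, Sykes et al. (2024) turn nearest-neighbour scores, among them the Coverage of Naeem et al. (2020), into estimators of the entire curve.

Their consistency theorem covers one of these estimators, kNN, and requires held-out data. Yet the scores in common use do not split the data, and the most accurate estimator in their shifted Gaussian experiment is Coverage without a split. The difficulty is that each point then votes for its own label. One vote moves the score very little, but the decision threshold is optimized on the same data and can be placed exactly where that vote matters.

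Our contributions are as follows. First, we prove strong universal consistency without a split, for kNN and Coverage, under the original conditions on $k$. Second, we give matching finite-sample upper and lower bounds on the downward bias of the unsplit kNN estimator. They are sharp jointly in the slope, the number of neighbours and the dimension. Third, we show that the case $\lambda=\infty$, which the 2024 statement includes, has to be excluded.

## 2 Recap on the relevant literature

### 2.1 The PR curve

Let $P,Q$ be Borel distributions on Euclidean $\mathbb R^d$. Set $\mu=(P+Q)/2$ and $\eta=dP/d(P+Q)$. For a binary classifier $f$, let $\mathrm{fpr}(f)=\int(1-f)\,dP$ and $\mathrm{fnr}(f)=\int f\,dQ$. Precision and recall at slope $\lambda\in(0,\infty)$ are
$$\alpha_\lambda=(\lambda P\wedge Q)(\mathbb R^d)=\min_f\{\lambda\,\mathrm{fpr}(f)+\mathrm{fnr}(f)\},\qquad \beta_\lambda=\alpha_\lambda/\lambda .$$
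The extreme precision is $\alpha_\infty=\lim_{\lambda\to\infty}\alpha_\lambda$.

### 2.2 The kNN and Coverage estimators

We observe independent $X_1,\dots,X_n\sim P$, labelled 1, and $Y_1,\dots,Y_n\sim Q$, labelled 0. Let $N=2n$ and $1\le k\le n$. Write $(Z_i,U_i)_{i\le N}$ for the labelled points in uniformly random order.

Distance ties are broken as in Devroye et al. (1994). Every point, queries included, carries an independent uniform mark in $[0,1]$. Equidistant points are ranked by the distance from their mark to that of the query. Points and distributions are understood to include the marks. Remaining ties have probability zero.

Let $\ell_1,\dots,\ell_N$ be the labels ranked from a query $z$, and let $\bar\ell_K(z)$ be the mean of the first $K$. The classifiers of Sykes et al. (2024) are $f_\gamma=\mathbf 1\{\gamma a\ge b\}$, with counts $a(z),b(z)$ defined as follows.

**kNN.** Here $a$ and $b$ count the ones and zeros among the first $k$ labels. We set $\hat\eta=a/(a+b)=\bar\ell_k$.

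**Coverage.** Here $a$ counts the ones preceded by fewer than $k$ zeros, and $b$ counts the zeros preceded by fewer than $k$ ones. We set $\hat\eta=\sqrt a/(\sqrt a+\sqrt b)$.

With the two constant classifiers added, each family equals $\mathscr F=\{\mathbf 1\{\hat\eta\ge t\}:t\in\mathbb R\}$, whether the inequality in $f_\gamma$ is strict or not. The estimator is
$$\hat\alpha_\lambda=\min_{f\in\mathscr F}\{\lambda\,\widehat{\mathrm{fpr}}(f)+\widehat{\mathrm{fnr}}(f)\}.$$
The empirical rates are computed on an evaluation sample $(Z_i',U_i')_{i\le N}$. *With a split*, it is an independent copy of the training sample. *Without a split*, it is the training sample, and each point is its own first neighbour.

We measure the total and the downward error over the curve by
$$\Delta=\sup_{0<\lambda<\infty}\frac{|\hat\alpha_\lambda-\alpha_\lambda|}{1+\lambda},\qquad \Delta^-=\sup_{0<\lambda<\infty}\frac{(\alpha_\lambda-\hat\alpha_\lambda)_+}{1+\lambda}.$$
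Both are unchanged when $P$ and $Q$ are exchanged, so they also control recall.

### 2.3 Known guarantees and related work

For kNN with $k\to\infty$ and $k/n\to0$, Sykes et al. (2024) show that $\gamma=\lambda$ is asymptotically optimal, and that $\mathbb E\hat\alpha_\lambda\to\alpha_\lambda$ with a split. Sykes et al. (2025) restate this for finite $\lambda$. Under Sobolev and subgaussian assumptions, they add the rate $(1+\lambda)n^{-1/(d+2)}$ for a kernel plug-in estimator and for the bias of a split kernel classifier. We know of no consistency theorem for the unsplit curves or for the Coverage curve.

In classification, Devroye et al. (1994) prove strong consistency of kNN at fresh query points. Devroye and Wagner (1979) and Celisse and Mary-Huard (2018) control leave-out error estimates for a fixed voting threshold. Fukunaga and Hummels (1987) use the training error as a practical lower estimate of the Bayes error. Salvy et al. (2026) observe that hubs, meaning points that are neighbours of many others, distort PR scores.

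## 3 Improvements

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.1 Consistency analysis

Call random variables $R_n\ge0$ *negligible* if $\mathbb P(R_n>\varepsilon)=O(n^{-A})$ for all $\varepsilon,A>0$. By the Borel–Cantelli lemma, they then tend to 0 almost surely.

**Theorem 3.1.** *Let $P,Q$ be arbitrary, $k\to\infty$ and $k/n\to0$. For kNN and for Coverage, with or without a split:*

1. *For every $\lambda\in(0,\infty)$, $\lambda\,\mathrm{fpr}(f_\gamma)+\mathrm{fnr}(f_\gamma)\to\alpha_\lambda$ almost surely and in mean, where $\gamma=\lambda$ for kNN and $\gamma=\lambda^2$ for Coverage.*
2. *$\Delta$ is negligible. In particular, $\Delta\to0$ almost surely and in mean.*

*Item 2 remains true if $k$ is chosen from the data between deterministic bounds $k_n^-\to\infty$ and $k_n^+=o(n)$.*

*Proof (sketch).* The scores are monotone in the labels and symmetric in the first $k$ of them. Hence resampling a small block of labels changes few predictions, and the block acts as held-out data. Appendix B contains the full proof.

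### 3.2 The cost of not splitting

The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with mutual angles at least $60^\circ$. It grows exponentially with $d$.

For $t\in(0,1)$, let $B_t(z)$ be the initial segment of $\mu$-mass $t$ in the ranking from $z$. Define
$$\eta_t(z)=\frac1t\int_{B_t(z)}\eta\,d\mu,\qquad \omega(t)=\int|\eta_t-\eta|\,d\mu .$$
For every pair $P,Q$, we have $\omega(t)\to0$ as $t\to0$ (Lemma A.3).

**Theorem 3.2.** *Consider kNN without a split, and let $r=\sqrt{\tau_d/k}+\sqrt{\tau_d/n}\,\log(ek)$.*

1. *For all $P,Q$ and all $\lambda\in(0,\infty)$,*
$$\mathbb E(\alpha_\lambda-\hat\alpha_\lambda)_+\le C\sqrt\lambda\,r,\qquad \mathbb E\Delta^-\le Cr,\qquad \mathbb E\Delta\le Cr+2\omega(k/N).$$
2. *If $n\ge Ck\log^2(ek)$, then for all $\lambda\in(0,\infty)$,*
$$\sup_{P,Q}\,(\alpha_\lambda-\mathbb E\hat\alpha_\lambda)\asymp\min\Big\{1,\lambda,\sqrt{\frac{\lambda\tau_d}{k}}\Big\},\qquad \sup_{P,Q}\mathbb E\Delta^-\asymp\min\Big\{1,\sqrt{\frac{\tau_d}{k}}\Big\}.$$

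*Proof (sketch).* A Fourier expansion treats all thresholds at once. Its second moment is controlled by counting overlapping neighbourhoods, which is where $\tau_d$ enters. Appendix C proves item 1 in full. Item 2 follows from item 1, the bound $\alpha_\lambda\le\min\{1,\lambda\}$, and Proposition 4.1 (at $\lambda=1$ for $\Delta^-$).

Some distribution-dependent term such as $\omega$ is needed for $\Delta$, since the Bayes risk cannot be estimated at a distribution-free rate (Antos et al., 1999). The downward bounds need no assumption on $P$ or $Q$.

### 3.3 The extreme value

**Proposition 3.3.** *Let $Q$ be uniform on $[0,1]$. For every sequence of $[0,1]$-valued estimators $H_n$, there is a $P$ with a continuous density on $[0,1]$ such that $\mathbb EH_n\not\to\alpha_\infty$.*

The proof is in Appendix D. The restriction to finite slopes in Theorem 3.1 is therefore necessary, with or without a split.

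## 4 Worst-case toy examples

This section concerns kNN without a split. Take $\tau_d$ unit vectors at mutual distances at least 1. Some unit vector $u$ has positive inner product with $m\ge\tau_d/2$ of them, which we call *satellites*. For small $\varepsilon>0$, the *hub* $\varepsilon u$ is at distance less than 1 from every satellite. Each satellite is thus closer to the hub than to any other satellite.

We will use a consequence of Chebyshev's inequality. An integer-valued variable $A$ of variance $\sigma^2$ satisfies
$$\max_j\mathbb P(A=j)\ge\frac{3}{4(4\sigma+1)}\ge\frac1{6\sqrt{1+\sigma^2}}. \tag{1}$$

### 4.1 Generated hubs

**Proposition 4.1.** *If $n\ge Ck$ and $\lambda\in(0,\infty)$, some pair $P,Q$ satisfies $\alpha_\lambda-\mathbb E\hat\alpha_\lambda\ge c\min\{1,\lambda,\sqrt{\lambda\tau_d/k}\}$.*

*Proof.* We have $\alpha_\lambda(P,Q)=\lambda\alpha_{1/\lambda}(Q,P)$, and the estimator and the claimed bound have the same symmetry. So assume $\lambda\ge1$.

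Let $L\ge16$ be a large absolute constant and suppose $n\ge4Lk$. Set $w=L^{-2}$ and $g=\lfloor n/(4Lk)\rfloor\ge n/(8Lk)$. Place $g$ copies of the configuration, and one further point $o$, far from one another. Define:

- $Q$ spreads mass $w$ evenly over the satellites and $1-w$ evenly over the hubs.
- $P$ spreads mass $w/\lambda$ evenly over the satellites and puts the rest on $o$.

Then $\alpha_\lambda=w$. Each satellite has $P$-mass $q=w/(\lambda gm)$, and $nq\le k/(\lambda\tau_d)$.

Fix one sample point and consider the others. The expected number at a given hub, or at $o$, is at least $Lk$. By Chernoff's bound, that number is below $k$ with probability at most $e^{-Lk/4}$. The expected number at a given satellite is at most $16k/L$, so it reaches $k$ with probability at most $(16e/L)^k$.

Let $A\sim\mathrm{Bin}(n-1,q)$, and let $s=\lfloor nq\rfloor<k$ be its mode. We test the classifier $f=\mathbf 1\{a>s\}\in\mathscr F$.

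If $X_1$ shares a satellite with fewer than $k$ other points, then $a(X_1)$ counts at least all real points there, itself included. If it shares $o$ with at least $k$ others, then $f(X_1)=1$. If $\lambda>k$, then $s=0$ and $f(X_1)=1$ always. Hence
$$\lambda\,\mathbb P(f(X_1)=0)\le w\,\mathbb P(A<s)+w(16e/L)^k+ke^{-Lk/4}.$$

Suppose the hub of the copy containing $Y_1$ holds at least $k$ other points. Then $a(Y_1)=0$ if $Y_1$ is at the hub. Otherwise $a(Y_1)$ is at most the number of real points on its satellite, which is $\mathrm{Bin}(n,q)$. Hence
$$\mathbb P(f(Y_1)=1)\le w\,\mathbb P(A>s)+wq\,\mathbb P(A=s)+e^{-Lk/4}.$$

The sum of the two left-hand sides bounds $\mathbb E\hat\alpha_\lambda$. Using (1) and $q\le1/2$, we get
$$\alpha_\lambda-\mathbb E\hat\alpha_\lambda\ge\frac{w}{12\sqrt{1+k/(\lambda\tau_d)}}-w(16e/L)^k-(k+1)e^{-Lk/4}.$$
The first term is at least $w/(12\sqrt{2k})$. For $L$ large enough, the other two total at most half of this, for all $k\ge1$. ∎

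The proof is unchanged if each atom is replaced by a sufficiently narrow smooth bump, so the effect is not due to ties.

### 4.2 Identical distributions

When $P=Q$, we have $\Delta=\Delta^-$. Lemma A.2 and Lemma C.1 with $p_i=1/2$ then give the better bound
$$\mathbb E\Delta\le C\big(k^{-1/2}+\sqrt{\tau_d/n}\,\log(ek)\big).$$

Even here the dimension cannot be dropped. Let $k/n\to0$ and $n/\tau_d\to0$. Put mass $\sqrt{k/n}$ uniformly on the segment $[0,\varepsilon u]$ and the rest evenly on the satellites. For small $\varepsilon$, all satellites rank the segment in the same order. With probability tending to 1, the segment holds at least $k$ points, and all but $o(n)$ points are alone on a satellite. The neighbours of each such point are itself and the same $k-1$ points of the segment. One threshold then recovers all their labels, so $\hat\alpha_\lambda\to0$ in probability although $P=Q$.

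## 5 Discussion and perspectives

**When to split.** With a split, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta^-\le C/\sqrt n$ in every dimension. Without one, in the range of Theorem 3.2(2), the downward error vanishes uniformly over distributions if and only if $k/\tau_d\to\infty$. For the recommended $k\approx\sqrt n$, this means $n/\tau_d^2\to\infty$.

**What remains open.** The sharp rate is proved for kNN only. When $k$ exceeds the order $n/\log^2n$, the upper and lower bounds differ by up to a logarithmic factor.

## 6 Conclusion

For any fixed pair of distributions, the kNN and Coverage curves are strongly consistent at finite slopes without held-out data. What a split provides is dimension-free protection against underestimating precision and recall. Without it, the worst-case underestimation by kNN has order $\min\{1,\sqrt{\tau_d/k}\}$.

## A Common tools

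Set $\tau=\tau_d+2\le2\tau_d$ and $\eta_i=\eta(Z_i)$. Let $\mathcal N_i^K\ni i$ index the $K$ nearest training points of $Z_i$, and write $\mathcal N_i=\mathcal N_i^k$. For weights $v_i\ge0$, write
$$v(A)=\sum_{i\in A}v_i,\qquad V=v([N]),\qquad V_i=v(\mathcal N_i).$$
Terms with $v_i=0$ are omitted from sums of $v_i/\sqrt{V_i}$.

For a given $K$, call $I\subset[N]$ *disconnected* if $i\notin\mathcal N_l^K$ for all distinct $i,l\in I$. Let $\mathrm{ind}(A)$ be the largest size of a disconnected subset of $A$.

Parts (a) and (c) below are classical (Miller et al., 1997). The language of disconnected families comes from Nagata dimension (see Collins et al., 2020). Part (b) is a weighted Turán argument of the kind used for feedback graphs (Alon et al., 2015).

**Lemma A.1.**

- (a) *If $I$ is disconnected, each $j$ lies in at most $\tau$ of the sets $\mathcal N_i^K$, $i\in I$.*
- (b) *For $A\subset[N]$ and $x>0$, $v\{i\in A:v(\mathcal N_i^K\cap A)\le x\}\le2x\,\mathrm{ind}(A)$.*
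- (c) *Each $j$ lies in at most $2\tau K$ of the sets $\mathcal N_i^K$, $i\le N$.*
- (d) $\sum_iv_i/\sqrt{V_i}\le3\sqrt{\tau VN/k}$.

*Proof.* (a) The case $j\in I$ is immediate. Otherwise, let $j\in\mathcal N_i^K\cap\mathcal N_l^K$ with distinct $i,l\in I$. Each of $i,l$ ranks $j$ before the other. If neither has the same location as $Z_j$, then $Z_iZ_l$ is a longest side of the triangle, so the angle at $Z_j$ is at least $60^\circ$. This allows at most $\tau_d$ indices. If both have the same location as $Z_j$, their marks lie on opposite sides of its mark. This allows two more.

(b) Let $A'$ be any subset of the set in question with $v(A')>0$. Then
$$\sum_{i\in A'}v_i\,v\{l\in A':i\in\mathcal N_l^K\}=\sum_{l\in A'}v_l\,v(\mathcal N_l^K\cap A')\le x\,v(A').$$
So some $i\in A'$ has $v\{l\in A':i\in\mathcal N_l^K\}\le x$. Select it, and delete these $l$ together with $\mathcal N_i^K\cap A'$. This removes weight at most $2x$. Start from the whole set and repeat until no weight remains. The selected indices are disconnected.

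(c) Apply (b) and (a) to $A=\{i:j\in\mathcal N_i^K\}$, with unit weights and $x=K$.

(d) Take $K=k$. By (a), $\mathrm{ind}([N])\le\tau N/k$. By (b), the sum is
$$\frac12\int_0^\infty x^{-3/2}\,v\{i:V_i\le x\}\,dx\le\frac12\int_0^\infty x^{-3/2}\min\Big\{V,\frac{2x\tau N}k\Big\}dx=2\sqrt{\frac{2\tau VN}k}.\qquad∎$$

Let $\mu_N$ be the empirical measure of the evaluation points, and set
$$\Xi=\max_{f\in\mathscr F}\Big|\frac1N\sum_i(U_i'-\eta(Z_i'))f(Z_i')\Big|,\qquad W=\int_0^1|(\mu_N-\mu)\{\eta>s\}|\,ds .$$
A variance bound gives $\mathbb EW\le N^{-1/2}$, and $W$ is negligible by McDiarmid's inequality.

**Lemma A.2.** $\Delta^-\le2\Xi+2W$ *and* $\Delta\le2\Xi+2W+2\int|\hat\eta-\eta|\,d\mu_N$.

*Proof.* Put $t=1/(1+\lambda)$. After division by $1+\lambda$, the true and empirical risks of $f$ are
$$1-t-2\int(\eta-t)f\,d\mu\qquad\text{and}\qquad1-t-\frac2N\sum_i(U_i'-t)f(Z_i'). \tag{2}$$
For $f\in\mathscr F$, replacing $U_i'$ by $\eta(Z_i')$ changes the second by at most $2\Xi$. Also $|\int(\eta-t)_+\,d(\mu_N-\mu)|\le W$. Every $f$ satisfies $(\eta-t)f\le(\eta-t)_+$, which gives the first claim. For the second, take $f=\mathbf 1\{\hat\eta\ge t\}$ and use
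$$(\eta-t)f\ge(\eta-t)_+-|\hat\eta-\eta|.\qquad∎ \tag{3}$$

**Lemma A.3.** *We have $\omega(t)\to0$ as $t\to0$. Without a split, for $K<N$,*
$$\mathbb E\int|\bar\ell_K-\eta|\,d\mu_N\le\omega(K/N)+4/\sqrt K .$$

*Proof.* The set $B_t(z)$ is an open ball together with a fraction of its boundary sphere, selected by marks. So $\eta_t(z)$ is a convex combination of the averages of $\eta$ on the open and the closed ball. The radius tends to 0 on the support of $\mu$. Besicovitch's differentiation theorem and dominated convergence give the first claim.

Now condition on $X_1=z$ or on $Y_1=z$, and let $t=K/N$. Let $A$ and $M$ count the real points and all points in $B_t(z)$. Their means are within 1 of $K\eta_t(z)$ and $K$, and their variances are at most $K$. The points in $B_t(z)$ and the $K$ nearest points form nested sets, so $|K\bar\ell_K(z)-A|\le|M-K|$. Hence $\mathbb E|\bar\ell_K(z)-\eta_t(z)|\le2(\sqrt K+1)/K$. Average over $z$. ∎

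Finally, write $|x|_\circ=|e^{\mathrm ix}-1|$. This function is even and subadditive, and $2|x|/\pi\le|x|_\circ\le|x|$ on $[-\pi,\pi]$. For $U\sim\mathrm{Bernoulli}(p)$ and $v=p(1-p)$,
$$|\mathbb Ee^{\mathrm ixU}|\le e^{-v|x|_\circ^2/2},\qquad|\mathbb E(U-p)e^{\mathrm ixU}|=v|x|_\circ,\qquad e^{-v|x|_\circ^2/2}\ge e^{-1/2}. \tag{4}$$
The last inequality lets us insert one or two missing exponential factors into a product, at the cost of a constant.

## B Proof of Theorem 3.1: consistency

In the *i.i.d. model*, the pairs $(Z_i,U_i)$ are independent, with $Z_i\sim\mu$ and $\mathbb P(U_i=1\mid Z_i)=\eta_i$. Our sample is this model conditioned on $\sum U_i=n$, an event of probability at least $1/(N+1)$. The same holds for an independent evaluation sample. Thus tail bounds that are $O(n^{-A})$ for every $A$ transfer from the i.i.d. model to ours.

### B.1 Convergence of the scores

Let $\nu$ be $\mu$ or $\mu_N$. We claim that if $K\to\infty$ and $K/N\to0$, then
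$$\int|\bar\ell_K-\eta|\,d\nu\quad\text{is negligible.} \tag{5}$$

For $\nu=\mu$ we use Theorem 1 of Devroye et al. (1994). It states that, in the i.i.d. model with our tie-breaking and these conditions on $K$, the probability that the integral exceeds a fixed $\varepsilon>0$ decays exponentially in $N$. With a split, Hoeffding's inequality then gives (5) for $\mu_N$.

Without a split, moving one point changes its own term by at most 1. By Lemma A.1(c), it changes at most $4\tau K$ other terms, each by at most $1/K$. McDiarmid's inequality with differences $(4\tau+1)/N$ and Lemma A.3 give (5).

We next show that
$$\int|\hat\eta-\eta|\,d\nu\quad\text{is negligible.} \tag{6}$$
For kNN this is (5). For Coverage, fix an integer $L\ge6$ and let $D=\max_{k\le K\le Lk}|\bar\ell_K-\eta|$. On this range $|\bar\ell_K-\bar\ell_{K'}|\le|K-K'|/k$. Applying (5) on grids of bounded size shows that $\int D\,d\nu$ is negligible.

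Let $t_0,t_1$ be the ranks of the $k$th zero and the $k$th one. Then
$$\frac ak=\frac{\bar\ell_{t_0}}{1-\bar\ell_{t_0}},\qquad\frac bk=\frac{1-\bar\ell_{t_1}}{\bar\ell_{t_1}} .$$
Suppose $D\le1/L$ at the query point.

- If $2/L\le\eta\le1-2/L$, then $t_0,t_1\in[k,Lk]$. So $\sqrt{a/b}\to\eta/(1-\eta)$ and $\hat\eta\to\eta$ as $D\to0$, uniformly over such $\eta$ and over $k$.
- If $\eta<2/L$, then $t_0\le2k<t_1$. So $a=t_0\bar\ell_{t_0}\le6k/L$ and $b\ge k$, and both $\hat\eta$ and $\eta$ are at most $\sqrt{6/L}$.
- The case $\eta>1-2/L$ is symmetric.

Hence $|\hat\eta-\eta|\le\sqrt{6/L}+C_LD$ everywhere, with $C_L$ depending only on $L$. Since $L$ is arbitrary, (6) follows.

The classifier $\mathbf 1\{\hat\eta\ge1/(1+\lambda)\}$ is $f_\lambda$ for kNN and $f_{\lambda^2}$ for Coverage. So (2), (3) and (6) prove item 1. By Lemma A.2, item 2 reduces to showing that $\Xi$ is negligible.

### B.2 Control of $\Xi$

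With a split, work in the i.i.d. model and condition on everything except the evaluation labels. Sort the evaluation points by score. Then $N\Xi$ is bounded by the largest absolute partial sum of independent centred variables. Hoeffding's maximal inequality gives $\mathbb P(\Xi>\varepsilon)\le2e^{-2N\varepsilon^2}$.

Without a split we need the following lemma.

**Lemma B.1.** *Fix the points, and let the $U_i$ be independent Bernoulli$(\eta_i)$ variables. Let $K=Lk\le N$ with $L\ge1$ an integer. Suppose each $F_i\in\{0,1\}$ is a nondecreasing function of $(U_j)_{j\in\mathcal N_i^K}$, symmetric in $(U_j)_{j\in\mathcal N_i}$. If $q=C(\sqrt\tau+\sqrt L)k^{-1/4}\le1$, then for $\varepsilon>0$,*
$$\mathbb P\Big(\Big|\frac1N\sum_i(U_i-\eta_i)F_i\Big|>3\varepsilon\Big)\le\frac2\varepsilon e^{-2\varepsilon^2Nk^{-3/4}}+(eq^\varepsilon)^{N/(2\tau K)}.$$

*Proof.* Let $G\subset[N]$ be an independent uniform subset of size $m=\lceil Nk^{-3/4}\rceil$. Obtain $\tilde U$ from $U$ by resampling the labels in $G$. Set
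$$R=\frac1m\sum_{i\in G}(U_i-\eta_i)F_i(\tilde U),\qquad\delta_i=\mathbb P\big(F_i(\tilde U)\ne F_i(U)\mid U,\ i\in G\big).$$
Averaging over $G$ and $\tilde U$ gives
$$\Big|\frac1N\sum_i(U_i-\eta_i)F_i(U)\Big|\le\mathbb E\big[|R|\mid U\big]+\frac1N\sum_i\delta_i .$$

Given $(G,\tilde U)$, the summands of $R$ are independent and centred. So $\mathbb P(|R|>\varepsilon)\le2e^{-2m\varepsilon^2}$. Since $|R|\le1$, Markov's inequality shows that the first term exceeds $2\varepsilon$ with probability at most $2\varepsilon^{-1}e^{-2m\varepsilon^2}$.

Let $I_{ij}$ be the probability that resampling $U_j$ alone changes $F_i$. Monotonicity gives $I_{ij}=2\,\mathrm{Cov}(F_i,U_j)$. Cauchy–Schwarz then gives the standard influence bound $\sum_jI_{ij}\le\sqrt K$.

Given the labels outside $\mathcal N_i$, the function $F_i$ is a threshold on $\sum_{j\in\mathcal N_i}U_j$. So $U_i$ matters for at most one value of $\sum_{j\in\mathcal N_i\setminus\{i\}}U_j$. With $v_j=\eta_j(1-\eta_j)$, Fourier inversion and (4) bound the probability of that value by $C/\sqrt{V_i}$. Thus $I_{ii}\le Cv_i/\sqrt{V_i}$.

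Resample the labels in $G$ one at a time. Every intermediate vector has the law of $U$, so a union bound and Lemma A.1(d) give
$$\frac1N\sum_i\mathbb E\delta_i\le\frac1N\sum_iI_{ii}+\frac mN\sqrt K\le q .$$

By Lemma A.1(c), each label enters at most $\rho=2\tau K$ of the $\delta_i$. Finner's (1992) inequality states that $\mathbb E\prod g_i\le\prod(\mathbb Eg_i^\rho)^{1/\rho}$ for nonnegative functions of independent variables, when each variable enters at most $\rho$ of the functions. It yields a tail bound of the type in Gavinsky et al. (2015). Indeed $q^{-\delta_i}\le1+\delta_i/q$, so
$$\mathbb E\,q^{-\sum_i\delta_i/\rho}\le\prod_i(1+\mathbb E\delta_i/q)^{1/\rho}\le e^{N/\rho}.$$
Markov's inequality gives $\mathbb P(\sum_i\delta_i>\varepsilon N)\le(eq^\varepsilon)^{N/\rho}$. ∎

Fix $L\ge6$ and $K=Lk$. Define $\Xi^K$ like $\Xi$, but compute $a$ and $b$ from the first $K$ labels only. For both methods, changing a zero to a one cannot decrease $a$ or increase $b$. The first $k$ labels are always counted and enter only through their sum. So Lemma B.1 applies at each of the at most $(K+1)^2$ possible values of the score, used as a threshold.

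For fixed $d,L,\varepsilon$, the bound in the lemma is $O(n^{-A})$ for every $A$. For its first term, use $Nk^{-3/4}\ge N^{1/4}$. For its second, use
$$\frac{\log N}{(N/k)\log k}=\frac kN+\frac{\log(N/k)}{(N/k)\log k}\to0 .$$
A union bound and the transfer from the i.i.d. model show that $\Xi^K$ is negligible.

Truncation has no effect when the first $K$ labels include $k$ of each kind. This holds at $Z_i$ if $\eta_i\wedge(1-\eta_i)\ge2/L$ and $|\bar\ell_K(Z_i)-\eta_i|\le1/L$. Therefore
$$\Xi\le\Xi^K+L\int|\bar\ell_K-\eta|\,d\mu_N+\frac1N\sum_i|U_i-\eta_i|\,\mathbf 1\{\eta_i\wedge(1-\eta_i)<2/L\}.$$
The second term is negligible by (5). The third has mean at most $4/L$ and concentrates by Hoeffding's inequality. Since $L$ is arbitrary, $\Xi$ is negligible, which proves item 2.

For a data-dependent $k$, fix $\varepsilon$. Apply item 2 to the deterministic $k\in[k_n^-,k_n^+]$ that maximizes $\mathbb P(\Delta>\varepsilon)$, and take a union bound over at most $n$ values. ∎

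## C Proof of Theorem 3.2: upper bounds

### C.1 A maximal inequality

**Lemma C.1.** *Fix the points, and let $p_i\in[0,1]$ have sum $n$. Let the $U_i$ be independent Bernoulli$(p_i)$ variables conditioned on $\sum U_i=n$. Put $v_i=p_i(1-p_i)$, $\xi_i=U_i-p_i$, $S_i=\sum_{j\in\mathcal N_i}U_j$ and*
$$T=\max_{0\le s\le k}\Big|\sum_i\xi_i\mathbf 1\{S_i\ge s\}\Big| .$$
*Then*
$$\mathbb ET\le C\sum_i\frac{v_i}{\sqrt{V_i}}+C\sqrt{\tau V}\log(ek)\le C'\sqrt{nV}\,r ,$$
*with $C'$ absolute.*

*Proof.* The second inequality follows from Lemma A.1(d). For the first, let $\chi(\theta)=\sum_i\xi_ie^{\mathrm i\theta S_i}$. Since $\mathbf 1\{S_i\ge s\}=\frac1{2\pi}\int_{-\pi}^\pi\sum_{j=s}^ke^{\mathrm i\theta(S_i-j)}d\theta$,
$$T\le\frac1{2\pi}\int_{-\pi}^\pi|\chi(\theta)|\min\{k+1,\pi/|\theta|\}\,d\theta .$$
It therefore suffices to prove, for $|\theta|\le\pi$, that
$$\mathbb E|\chi(\theta)|^2\le C\tau V+C\Big(|\theta|\sum_iv_ie^{-c\theta^2V_i}\Big)^2, \tag{7}$$
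and then take square roots and integrate.

*Step 1: one pair of indices.* Let $\Gamma_{il}=\mathbb E\,\xi_i\xi_le^{\mathrm i\theta(S_i-S_l)}$ and $h=(1+V)^{-1/2}$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964). So by (1), the conditioning event has probability at least $h/6$. Write its indicator as $\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\phi(\sum U_j-n)}d\phi$ and factorize using (4). On the diagonal this gives
$$\Gamma_{ii}\le\frac{Cv_i}h\int_{-\pi}^\pi e^{-V|\phi|_\circ^2/2}d\phi\le Cv_i .$$

For $i\ne l$, put $s_j=\mathbf 1\{j\in\mathcal N_i\}-\mathbf 1\{j\in\mathcal N_l\}$ and $E(\phi)=\sum_jv_j|\phi+\theta s_j|_\circ^2$. The same factorization gives
$$|\Gamma_{il}|\le\frac{Cv_iv_l}h\int_{-\pi}^\pi|\phi+\theta s_i|_\circ\,|\phi+\theta s_l|_\circ\,e^{-E(\phi)/2}\,d\phi .$$

Choose $s^*\in\{-1,0,1\}$ with $v\{j:s_j=s^*\}\ge V/3$. Set $\psi=\phi+\theta s^*$ and $\sigma_j=|\theta(s_j-s^*)|_\circ$. Then
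$$V|\psi|_\circ^2\le3E,\qquad\sum_jv_j\sigma_j^2\le2E+2V|\psi|_\circ^2\le8E .$$
Hence $E/2\ge V|\psi|_\circ^2/12+\sum_jv_j\sigma_j^2/32$. Also $|\phi+\theta s_j|_\circ\le|\psi|_\circ+\sigma_j$, and $\int_{-\pi}^\pi|\psi|_\circ^me^{-V|\psi|_\circ^2/12}d\psi\le Ch^{m+1}$ for $m=0,1,2$. It follows that
$$|\Gamma_{il}|\le Cv_iv_l(\sigma_i+h)(\sigma_l+h)\exp\Big(-\frac1{32}\sum_jv_j\sigma_j^2\Big). \tag{8}$$

Call $i$ *heavy* if $V_i>V/3$, and *light* otherwise. Split $\chi$ into its heavy and light parts. At the cost of a factor 2 in (7), we need only sum $|\Gamma_{il}|$ over pairs of the same type. Call such a pair $i\ne l$ *remote* if both are light and $v(\mathcal N_i\cap\mathcal N_l)\le\frac12\max\{V_i,V_l\}$. Call it *close* otherwise.

*Step 2: remote pairs.* Here we may take $s^*=0$, because the complement of $\mathcal N_i\cup\mathcal N_l$ has weight at least $V/3$. Then
$$\sum_jv_j\sigma_j^2=|\theta|_\circ^2\,v(\mathcal N_i\triangle\mathcal N_l)\ge|\theta|_\circ^2(V_i+V_l)/4 .$$
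By (8), remote pairs contribute at most $C\big(\sum_iv_i(|\theta|+h)e^{-c\theta^2V_i}\big)^2$. This is within (7), since $h^2V^2\le V$.

*Step 3: close pairs.* Let $R_i$ be the set of indices close to $i$. We claim that $\mathrm{ind}(R_i)\le3\tau$. If $I\subset R_i$ is disconnected, Lemma A.1(a) gives
$$\sum_{l\in I}v(\mathcal N_l\cap B)\le\tau\,v(B)\quad\text{for every }B\subset[N].$$
If $i$ is heavy, take $B=[N]$, so that each term exceeds $v(B)/3$. If $i$ is light, take $B=\mathcal N_i$, so that each term exceeds $v(B)/2$. The claim follows.

In (8), use $(\sigma_i+h)(\sigma_l+h)\le\sigma_i^2+\sigma_l^2+2h^2$. The $h^2$ terms total at most $CV$. By symmetry, it remains to sum the $\sigma_l^2$ terms.

Fix $i$, and let $A$ be either $R_i\cap\mathcal N_i$ or $R_i\setminus\mathcal N_i$. Let $l\in A$. Because $l\in\mathcal N_l$, every $j\in\mathcal N_l\cap A$ has $s_j=s_l$. Therefore $\sum_jv_j\sigma_j^2\ge\sigma_l^2x_l$, where $x_l=v(\mathcal N_l\cap A)$. For any $\sigma>0$, Lemma A.1(b) gives
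$$\sum_{l\in A}v_l\sigma^2e^{-\sigma^2x_l/32}=\int_0^\infty\frac{\sigma^4}{32}e^{-\sigma^2x/32}\,v\{l\in A:x_l\le x\}\,dx\le64\,\mathrm{ind}(A)\le192\tau .$$
There are two choices of $A$, and $\sigma_l\in\{0,|\theta|_\circ,|2\theta|_\circ\}$. Multiplying by $v_i$ and summing over $i$, close pairs contribute at most $C\tau V$. This proves (7). ∎

### C.2 The whole curve

Given the points, the labels are independent Bernoulli$(\eta_i)$ variables conditioned on having sum $n$. Multiplying all odds $\eta_i/(1-\eta_i)$ by a common factor leaves this law unchanged. Choose the factor so that the new parameters $p_i$ sum to $n$. If the points determine the labels, use the limiting choice $p_i=U_i$.

All differences $p_i-\eta_i$ have the same sign, so
$$N\Xi\le T+\sum_i|p_i-\eta_i|=T+\Big|n-\sum_i\eta_i\Big| .$$
The sum $\sum_i\eta_i=\sum_j\eta(X_j)+\sum_j\eta(Y_j)$ has mean $n$ and variance at most $N/4$. Lemma C.1 with $V\le N/4$ thus gives $\mathbb E\Xi\le Cr$. Lemmas A.2 and A.3 now give the bounds on $\mathbb E\Delta^-$ and $\mathbb E\Delta$.

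### C.3 A single slope

Write $\alpha=\alpha_\lambda$ and $\beta=\beta_\lambda$. We may assume $\alpha>0$. With $\kappa=(\lambda P\wedge Q)/\alpha$, there are distributions $P',Q'$ such that
$$P=\beta\kappa+(1-\beta)P',\qquad Q=\alpha\kappa+(1-\alpha)Q' .$$
Sample from these mixtures, and let $J$ index the points drawn from $\kappa$. It contains $A\sim\mathrm{Bin}(n,\beta)$ real points and $B\sim\mathrm{Bin}(n,\alpha)$ generated points.

Condition on the points, on $J$, and on the labels outside $J$. The labels in $J$ are then uniform among arrangements with $A$ ones. So Lemma C.1 applies with $p_i=p=A/(A+B)$ on $J$ and $p_i=U_i$ elsewhere, and $V\le\min\{A,B\}$.

For $f\in\mathscr F$, write $f_i=f(Z_i)$. Discard the errors outside $J$ and use $\sum_{i\in J}\xi_i=0$:
$$n\big(\lambda\,\widehat{\mathrm{fpr}}(f)+\widehat{\mathrm{fnr}}(f)\big)\ge\sum_{i\in J}\big[\lambda p(1-f_i)+(1-p)f_i\big]-(1+\lambda)\sum_{i\in J}\xi_if_i\ge\min\{\lambda A,B\}-(1+\lambda)T .$$

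Both $\lambda A$ and $B$ have mean $n\alpha$. Since $\alpha\le\min\{1,\lambda\}$, both have variance at most $n\lambda$, and $(1+\lambda)^2\min\{\alpha,\beta\}\le4\lambda$. By Lemma C.1 and Jensen's inequality,
$$\mathbb E(\alpha-\hat\alpha_\lambda)_+\le2\sqrt{\lambda/n}+C'(1+\lambda)\sqrt{\min\{\alpha,\beta\}}\;r\le C\sqrt\lambda\,r .\qquad∎$$

## D Proof of Proposition 3.3: the extreme value

We use a diagonal construction of the kind familiar from slow-convergence theorems. Let $e_n(p)=\mathbb EH_n$ when $P$ has density $p$. Here $\alpha_\infty=\mathrm{Leb}\{p>0\}$. Suppose that $e_n(p)\to\mathrm{Leb}\{p>0\}$ for every continuous density $p$.

Each $e_n(p)$ is the integral of a bounded function against a tensor power of $p$. So $e_n$ is continuous along uniformly bounded sequences of densities that converge weakly in $L^2$.

Start from a continuous density $p_0$ with $\mathrm{Leb}\{p_0>0\}\le1/4$. Suppose $p_{j-1}$ is a continuous density with $e_{n_i}(p_{j-1})>3/4$ for $1\le i<j$. Let $\psi_j\ge0$ be continuous and 1-periodic, with mean 1, and positive on at most a fraction $2^{-j-2}$ of each period.

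Choose $\varepsilon>0$ with $\varepsilon(\|\psi_j\|_\infty+\|p_{j-1}\|_\infty)\le2^{-j}$, and so small that $p'=(1-\varepsilon)p_{j-1}+\varepsilon$ still satisfies the previous strict inequalities. Since $p'>0$, some $n_j>n_{j-1}$ has $e_{n_j}(p')>3/4$. As the integer $M$ grows, $\psi_j(M\,\cdot)\to1$ weakly. So for large $M$, the density
$$p_j=(1-\varepsilon)p_{j-1}+\varepsilon\psi_j(M\,\cdot)$$
satisfies $e_{n_i}(p_j)>3/4$ for all $i\le j$.

The $p_j$ converge uniformly to a continuous density $p$, and
$$\mathrm{Leb}\{p>0\}\le\frac14+\sum_{j\ge1}2^{-j-2}=\frac12 .$$
Yet $e_{n_j}(p)\ge3/4$ for every $j$, a contradiction. ∎
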